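\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\ELCR}{\mathsf{ELCR}}
\newcommand{\PS}{\mathsf{PSPACE}}
\newcommand{\Hid}{\mathrm{Hid}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\tP}{\mathtt{P}}
\newcommand{\tT}{\mathtt{T}}
\newcommand{\tY}{\mathtt{Y}}
\newcommand{\tZ}{\mathtt{Z}}
\newcommand{\tE}{\mathtt{E}}
\newcommand{\bl}{{\circ}}

\title{Who knows first? Undecidability and complexity\\ in Cops and Robbers with limited sight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Ghosh and Liu study a game in which one cop and one robber each see up to distance $k$, and the cop wins once she knows where the robber is. We give the robber the same right: the first player to know the other's position wins, and ties go to the cop. Players with perfect recall then learn from the fact that the game has not ended. We prove that, with no preset limit on the number of rounds, it is undecidable whether the cop can force a win from a given vertex of a finite graph. This holds for every $k\ge1$ on directed graphs, and for $k=1$ on undirected graphs with the classical moves. In these cases the time needed to win has no computable bound. We also determine the complexity of the original game, again without a round limit. For every $k\ge 1$ it is $\PS$-complete, even on undirected cop-win graphs, and the worst case on $N$ vertices takes $2^{\Theta(N)}$ rounds. Deciding whether a single cop with sight $k\ge1$ can see the robber, or capture him, is $\PS$-complete as well.
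\end{abstract}

\noindent\textbf{Keywords:} Cops and Robbers, Limited sight, Knowledge updates, Public announcements, Undecidability, Computational complexity

\section{Introduction}\label{sec:intro}

Under perfect information, the game between one cop and one robber is well understood: the graphs on which the cop wins can be recognized in polynomial time \cite{NW,Quilliot}. Li, Ghosh and Liu \cite{LGL} proposed an epistemic version. Both players have limited sight, and Cop wins when she \emph{knows} where Robber is, whether by observation or by inference. Their logic $\ELCR$ follows the knowledge of both players through a play by updating a finite set of pairs of positions. They leave open the complexity of the game and its variants, the treatment of higher-order knowledge, and the combination of movements with public announcements.

These three questions meet in one variant. The language of $\ELCR$ is symmetric. It contains both $K_xy$ (Cop knows the position of Robber) and $K_yx$ (Robber knows the position of Cop), but only the first ends the game. Suppose that either does, as in a fight between two submarines, each of which fires as soon as it has located the other. We call this game the \emph{duel}, and the original game the \emph{hunt}. In the duel, a move after which nobody wins amounts to a public announcement of $\neg K_xy\land\neg K_yx$. This silence can decide the outcome.

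\begin{example}\label{ex:silence}
We borrow the graph of \cite[Example 1]{LGL}. The players see each other when they share a vertex or are joined by an arrow. Cop starts at $3$ and Robber at $5$.
\begin{center}
\begin{tikzpicture}[v/.style={circle,draw,inner sep=0pt,minimum size=5mm}]
\node[v](0) at (0,0){$0$}; \node[v](1) at (1.4,.6){$1$};
\node[v](2) at (2.8,.6){$2$}; \node[v,label=above:Cop](3) at (4.2,0){$3$};
\node[v](4) at (2.8,-.6){$4$}; \node[v,label=below:Robber](5) at (1.4,-.6){$5$};
\foreach \a/\b in {0/1,1/2,2/3,3/4,4/5,5/0}{\draw[->](\a)--(\b);}
\draw[<->](2)--(4); \draw[->](3) to[in=330,out=30,looseness=4](3);
\end{tikzpicture}
\end{center}
Robber knows that Cop starts at $1$, $2$ or $3$. She takes the loop, and since he still does not see her, he places her at $2$ or $3$. He then moves to $0$. Both $2$ and $3$ remain out of his sight, so the update of $\ELCR$ leaves him uncertain. But a Cop at $2$ would have come from $1$, and $5$ is the only vertex that is out of sight from both $1$ and $2$. Such a Cop would already have won. Robber concludes that she is at $3$. She still hesitates between $0$ and $1$, so he wins the duel.
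\end{example}

An imagined opponent may in turn have learned from the silence of an opponent whom she imagines, and so on. Our main result is that this regress can carry out an arbitrary computation. For every sight $k\ge1$, it is undecidable whether Cop has a winning strategy in the duel on a finite directed graph (Theorem~\ref{thm:duel}). For $k=1$ this is already so on undirected graphs, where a single edge relation determines both movement and sight. The game has only two players, and its winning condition mentions only first-order knowledge. We also obtain a fixed graph on which no finite-state update can tell who has won.

For the hunt we determine the exact complexity. It is $\PS$-complete for every $k\ge1$, even on undirected graphs that are cop-win under perfect information (Theorem~\ref{thm:hunt}). The same construction shows that it is $\PS$-complete to recognize the graphs on which one cop wins the limited visibility game of Clarke et al.\ \cite{Clarke}.

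\medskip
\noindent\emph{Structure of the paper.} Section~\ref{sec:game} defines the two games. Section~\ref{sec:silence} gives a recursion for knowledge in the duel and introduces the automata to be simulated. Section~\ref{sec:duel} proves undecidability, and Section~\ref{sec:hunt} treats the hunt. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:conclusion} lists what remains open.

\section{Game design}\label{sec:game}

As in \cite{LGL}, a \emph{graph} is a finite directed graph in which every vertex has a successor. We call it \emph{undirected} if its arrow relation is symmetric and reflexive. This is the classical setting, where a player moves along an edge or stays put. Fix a sight $k\ge1$. Two vertices are \emph{in sight} if their distance is at most $k$ when the directions of arrows are ignored. Otherwise they are \emph{hidden} from each other. We write $\Hid(u)$ for the set of vertices hidden from $u$.

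The graph and the rules are common knowledge. The players move alternately, Cop first, and remember all that they have observed. At the start, each knows only his or her own position and what is in sight of it.

\begin{definition}
A \emph{history of stage} $t\ge1$ is a sequence of vertices $u_0u_1\dots u_t$ with an arrow from $u_i$ to $u_{i+2}$ for all $i\le t-2$. We call $i$ the \emph{time} of the entry $u_i$. Even times belong to Cop and odd times to Robber, and the current positions are $u_{t-1}$ and $u_t$. The history is \emph{quiet} if $u_i\in\Hid(u_{i-1})$ for $1\le i\le t$.

A \emph{$t$-track} is a walk whose entries are indexed by the times $i\le t$ of the same parity as $t$. A $t$-track and a $(t-1)$-track \emph{fit} each other if together they form a quiet history. We write $p^-$ for the track $p$ without its last entry.
\end{definition}

Thus stage $1$ is the initial situation, and round $n$ consists of stages $2n$ and $2n+1$. Let $A$ be a set of histories of the same stage. A player \emph{locates} the opponent at $h\in A$, \emph{relative to} $A$, if the opponent has the same current position in all members of $A$ in which the player has the same track as in $h$.

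\begin{definition}
In the \emph{hunt}, Cop wins as soon as the history is not quiet, or she locates Robber relative to the set of all quiet histories of that stage.

For the \emph{duel}, define sets $A_t$ and $L_t$ of histories of stage $t$ as follows.
\begin{itemize}
\item $A_1$ consists of all quiet histories of stage $1$.
\item $L_t$ consists of the members of $A_t$ at which neither player locates the other relative to $A_t$.
\item $A_{t+1}$ consists of the quiet extensions by one move of the members of $L_t$.
\end{itemize}
A play ends at the first stage $t$ at which its history is not in $L_t$. Cop wins if this history is not quiet, or if she locates Robber relative to $A_t$. Otherwise Robber wins. In both games, an infinite play is not a win for Cop.
\end{definition}

So Robber ends the duel in his favour only by knowing strictly earlier than Cop. In the hunt there is no need to discard finished histories: whether Cop has located Robber in a quiet history depends only on her own track, so silence tells her nothing.

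Until the game ends, Cop observes only her own positions and the fact that it goes on. A \emph{strategy} for her from a vertex $s$ is therefore an infinite walk from $s$. It is \emph{winning} if she wins against every initial position and every walk of Robber. By K\"onig's lemma, a winning strategy wins within some fixed number $n$ of rounds.

\begin{remark}\label{rem:strategies}
In \cite{LGL} the bound $n$ is a parameter of the game. We ask whether some $n$ suffices. For a given $n$, both games can be solved by finite search. Our strategies may use all of Cop's observations and nothing else. They differ in this from the positional strategies of \cite[Section 2]{LGL}, and from the formula of \cite[Section 4]{LGL}, in which Cop's choices may depend on Robber's unseen position.
\end{remark}

\section{Learning from silence}\label{sec:silence}

On undirected graphs, the sets $L_t$ can be described one track at a time.

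\begin{definition}
All $0$-tracks and $1$-tracks are \emph{alive}. For $t\ge2$, a $t$-track $p$ is \emph{alive} if $p^-$ is alive and $p$ fits two alive $(t-1)$-tracks that end at different vertices.
\end{definition}

\begin{lemma}\label{lem:alive}
Suppose that the graph is undirected and that $|\Hid(u)|\ge2$ for all $u$. Then $L_t$ consists of the quiet histories of stage $t$ whose two tracks are alive. At a history in $A_t$ with $t\ge2$, the player who has just moved locates the opponent iff the mover's track is not alive, and the other player does not locate the mover.
\end{lemma}

\begin{proof}
The assumption on $\Hid$ gives $L_1=A_1$. Let $t\ge2$. By induction, $A_t$ consists of the fitting pairs of a $t$-track $p$ and a $(t-1)$-track $q$ such that $p^-$ and $q$ are alive. This gives the claim about the mover. Next, $q$ fits two alive $(t-2)$-tracks with different ends. This holds by definition if $t\ge3$, and by the assumption on $\Hid$ if $t=2$. Extend both tracks by staying put. Together with $q$ they give two members of $A_t$, so the owner of $q$ does not locate the mover. The description of $L_t$ follows.
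\end{proof}

Each step of this recursion goes back by one stage. We will therefore simulate a model of computation whose configurations shrink at every step \cite{CGS}.

\begin{definition}
A \emph{trellis automaton} $\A=(Q,I,\delta,F)$ consists of a finite set $Q$, a non-empty input alphabet $I\subseteq Q$, a map $\delta:Q\times Q\to Q\setminus I$ and a set $F\subseteq Q\setminus I$. Put
\[\Delta(q_1q_2\dots q_n)=\delta(q_1,q_2)\,\delta(q_2,q_3)\dots\delta(q_{n-1},q_n).\]
A word $v\in Q^*$ is \emph{good} if it is non-empty and $\Delta^{|v|-1}(v)\in F$. The automaton \emph{accepts} the good words over $I$.
\end{definition}

Accepted words have length at least $2$. The requirement that $F$ and the values of $\delta$ avoid $I$ is otherwise harmless, since one can use fresh copies of the input letters. The following fact is well known, and we include a proof for completeness.

\begin{fact}\label{fact:trellis}
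From a Turing machine one can compute a trellis automaton that accepts some word iff the machine halts on the empty tape.
\end{fact}

\begin{proof}
Write the machine in the usual way as a cellular automaton $f:S^3\to S$. Let $0$ be the blank cell, so that $f(0,0,0)=0$. Let $1$ be the blank cell carrying the head in its initial state, which we may assume is not halting. On $S\cup S^2$ put $\delta(a,b)=(a,b)$ and $\delta((a,b),(b',c))=f(a,b,c)$, with other values arbitrary. For $w\in S^{2m+1}$, the state $\Delta^{2m}(w)$ is the content of the middle cell of $w$ after $m$ steps. So the machine halts iff some word over $\{0,1\}$ with exactly one $1$ evaluates to a halting cell. To count the $1$s, add a component that stores the first letter and the number of $1$s, capped at $2$. It is updated by $((a,i),(b,j))\mapsto(a,\min\{2,a+j\})$.
\end{proof}

\section{Undecidability of the duel}\label{sec:duel}

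Fix a trellis automaton $\A$, and let $k=1$ until Section~\ref{sec:consequences}. We build an undirected graph $G_\A$ on which Cop can win the duel iff $\A$ accepts some word.

The plan is as follows. Cop must spell an input word $w$ and then step to a vertex marked $\tP$, after which her next move wins. If she does anything else, Robber can locate her at once. If she complies, he has one chance, which is to step to a vertex marked $\tT$ just before her last move. There he must distinguish the real Cop from an imagined one, whose track carries a later row of the computation on $w$. The imagined Cop stepped to a $\tT$-vertex one stage earlier. Whether the game survived her move depends on an imagined Robber, who carries the next row, and so on. The chain holds exactly when $w$ is accepted.

\subsection{The graph}

Take new symbols $\bl,\tP,\tT,\tY,\tZ,\tE$, and put $\delta(\bl,\beta)=\bl$ for all $\beta\in Q\cup\{\bl\}$. The \emph{tiles} are listed below. There is a \emph{pair tile} $[\alpha,\beta]$ for all $\alpha\in Q\cup\{\bl\}$ and $\beta\in Q$, and also for $\alpha=\beta=\bl$.
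\begin{center}
\begin{tabular}{ccccl}
\toprule
tile & value & left set & right set & may follow\\
\midrule
$[\alpha,\beta]$ & $\delta(\alpha,\beta)$ & $\{\alpha\}$ & $\{\beta\}$ & any tile\\
$\tP$ & $\tP$ & $Q$ & $\{\tP\}$ & any tile\\
$\tT$ & $\tT$ & $\{\tP\}$ & $\{\tT\}$ & $\tP$\\
$\tY$ & $\tY$ & $F$ & $\{\tP\}$ & any tile of value $\bl$\\
$\tZ$ & $\tZ$ & $\{\tP\}$ & $\{\tT\}$ & $\tY$\\
\bottomrule
\end{tabular}
\end{center}
No tile has its value in $I$, and only pair tiles have a right set that meets $Q$.

A \emph{core vertex} is a triple consisting of a type, a \emph{phase} in $\mathbb Z_8$ and a \emph{copy number} in $\mathbb Z_3$. Two distinct core vertices of the same type and phase are \emph{twins}. There are three sorts of types.
\begin{itemize}
\item The type of a \emph{main vertex} is given by a \emph{value} in $I\cup\{\bl,\tP,\tE\}$.
\item The type of a \emph{row vertex} is given by a \emph{level} in $\mathbb Z_3$ and a tile. The vertex inherits the value and the two sets of the tile. It is a \emph{$\tT$-vertex} if the tile is $\tT$.
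\item The type of a \emph{watch vertex} is one of $W_1,W_2,W_3,W_4$. We also write $W_j$ for the set of all vertices of that type.
\end{itemize}
A vertex $u$ is \emph{above} a row vertex of level $\ell$ if $u$ is a row vertex of level $\ell-1$, or if $\ell=1$ and $u$ is a main vertex.

A pair of core vertices is a \emph{legal step}, written $u\to v$, if the phase of $v$ is that of $u$ plus $2$ and one of the following holds.
\begin{itemize}
\item Both are main vertices, with values $(\bl,a)$, $(a,b)$, $(a,\tP)$ or $(\tP,\tE)$, where $a,b\in I$.
\item Both are row vertices of the same level, and the tile of $v$ may follow that of $u$.
\item Both are watch vertices.
\end{itemize}
A walk is \emph{legal} if all its steps are. The players are free to make other moves, and the remaining vertices serve to punish Cop when she does. A set $S$ of at most four core vertices is \emph{admissible} if it contains no legal step and each main vertex in $S$ has a twin in $S$. For each admissible $S$ we add four \emph{auxiliary vertices} $e(S,1),\dots,e(S,4)$.

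Since $k=1$, we can define the graph by listing its hidden pairs. All other pairs are adjacent.

\begin{definition}
The hidden pairs of $G_\A$ are the following.
\begin{itemize}
\item[(H1)] Core vertices $u,v$ of phases $i,i+2$ such that $u\to v$ fails.
\item[(H2)] Core vertices $u,v$ of phases $i,i+1$ such that one of these holds:
\begin{itemize}
\item[(a)] $u$ is above $v$, the value of $u$ is in the left set of $v$, and, if $v$ is a $\tT$-vertex, they have the same copy number;
\item[(b)] $v$ is above $u$, and the value of $v$ is in the right set of $u$;
\item[(c)] $u$ is a main vertex, $v$ is a watch vertex, and their copy numbers differ;
\item[(d)] $u$ is a watch vertex, and $v$ is a main vertex whose value is not $\tE$.
\end{itemize}
\item[(H3)] The vertex $e(S,j)$ together with any vertex of $W_j$, with $e(S,j\pm1)$ where this exists, and, if $j\in\{1,4\}$, with any vertex of $S$.
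\end{itemize}
Cop starts at the main vertex $s$ of value $\bl$, phase $0$ and copy number $0$.
\end{definition}

\begin{fact}\label{fact:graph}
The graph $G_\A$ has the following properties.
\begin{enumerate}
\item[(1)] Every vertex is hidden from at least two vertices. Any two watch vertices are adjacent.
\item[(2)] Between core vertices, copy numbers matter only in \textup{(H2)}, and only when $v$ is a watch vertex or a $\tT$-vertex.
\item[(3)] A vertex hidden from a main vertex $c$ of phase $i$ is also hidden from a twin of $c$, unless it is a $\tT$-vertex of phase $i+1$. In that case $c$ has value $\tP$.
\item[(4)] Let $u\to v$ be a legal step between main or row vertices, with $u$ of phase $i$. Every vertex hidden from both is a core vertex of phase $i+1$. If $v$ has value $\tE$, there is no such vertex.
\item[(5)] Suppose that $q$ fits $p$, and that the entries of $p$ at times $a,a+2,\dots,b$ form a legal walk of main or row vertices. Then the entries of $q$ at times $a+1,\dots,b-1$ form a legal walk of core vertices with the intermediate phases.
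\end{enumerate}
\end{fact}

\begin{proof}
Items (1)--(3) are read off from the definition, using admissibility for (3). For (4), an auxiliary vertex $e(S,j)$ cannot be hidden from both $u$ and $v$, because $S$ contains no legal step. The phase of a core vertex hidden from both lies in
\[\{i-2,i-1,i+1,i+2\}\cap\{i,i+1,i+3,i+4\}=\{i+1\}\subseteq\mathbb Z_8 .\]
No clause of (H2) applies when its second vertex has value $\tE$. For (5), item (4) gives the phases. Consecutive entries of $q$ are adjacent, so by (H1) they form legal steps.
\end{proof}

By item (1), Lemma~\ref{lem:alive} applies to $G_\A$.

\subsection{Making Cop spell a word}

A track of Cop is \emph{orderly} if it is a legal walk from $s$ with no entry of value $\tE$. The phase of each entry is then its time modulo $8$.

Let $p=c_0c_2\dots c_t$ be orderly. A \emph{$W_j$-shadow} of $p$ is a $(t-1)$-track in $W_j$ whose entry at time $i$ has phase $i$ and a copy number different from that of $c_{i-1}$. For $t\ge2$ it fits both $p$ and $p^-$, by (c) and (d). For $t=0$ we take the shadow to be the empty sequence.

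\begin{lemma}\label{lem:orderly}
Every orderly $t$-track $p$ is alive. So is every $(t+1)$-track $q$ that fits $p$ and does not end at a $\tT$-vertex of phase $t+1$.
\end{lemma}

\begin{proof}
We use induction on $t$, the case $t=0$ being trivial. Let $p=c_0c_2\dots c_t$ with $t\ge2$. By induction, $p^-$ and the shadows of $p$ are alive. A $W_1$-shadow and a $W_2$-shadow have different ends, so $p$ is alive.

Now consider $q$. By Fact~\ref{fact:graph}(4), its entry $v$ at time $t-1$ is a core vertex of phase $t-1$. Since $c_{t-2}$ does not have value $\tP$, Fact~\ref{fact:graph}(3) shows that $v$ is not a $\tT$-vertex. So $q^-$ is alive by induction. The last entry of $q$ is hidden from a twin $c'$ of $c_t$ by Fact~\ref{fact:graph}(3), and $v$ is hidden from $c'$ by Fact~\ref{fact:graph}(2). Hence $q$ fits both $p$ and $p^-c'$. These are orderly $t$-tracks, so they are alive by the first paragraph.
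\end{proof}

\begin{lemma}\label{lem:punish}
Let $p$ be an orderly $t$-track ending at $c$. Suppose that Cop next moves to $u$, possibly with $u=c$, and that $c\to u$ fails. Then Robber wins some play in which her track is $pu$.
\end{lemma}

\begin{proof}
We will find a shadow $r$ of $p$, distinct vertices $g,g'$ that are not $\tT$-vertices, and a neighbour $z$ of $g$, such that $rg$ and $rg'$ are walks and
\[g,g'\in\Hid(c)\cap\Hid(u),\qquad \Hid(g)\cap\Hid(z)=\{u\}.\]
This suffices. The tracks $rg$ and $rg'$ are alive by Lemma~\ref{lem:orderly}, and both fit $pu$. So $pu$ is alive, and the game continues after Cop's move. Robber, having followed $rg$, moves to $z$. The history is quiet, and every $(t+2)$-track that fits $rgz$ ends at $u$. By Lemma~\ref{lem:alive}, he wins.

Let $i$ be the phase of $c$. There are three cases.

\smallskip
(1) \emph{The vertex $u=e(S,j)$ is auxiliary.} Take any shadow $r$, and two vertices $g,g'\in W_j$ of phase $i-1$. They are hidden from $c$ by (d) and from $u$ by (H3). Choose $j'\in\{2,3\}$ with $|j-j'|=1$, and let $z=e(S,j')$. Then
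\[\Hid(z)=W_{j'}\cup\{e(S,j'-1),e(S,j'+1)\},\]
so $z$ is adjacent to $g$. The set $\Hid(g)$ contains no watch vertex, and its auxiliary vertices all have index $j$. Hence it meets $\Hid(z)$ exactly in $u$.

\smallskip
(2) \emph{We have $u\to c$.} Then $u$ is a main vertex of phase $i-2$. Let $u'$ be a twin of $u$. Take any shadow $r$, and let $g\in W_1$ and $g'\in W_2$ have phase $i-1$ and the copy number of $u'$. By (c) and (d), they are hidden from $u$ and $c$, but not from $u'$. Let $z=e(\{u,u'\},4)$. Then $\Hid(z)$ consists of $u$, $u'$, the vertices of $W_4$, and an auxiliary vertex of index $3$. So $z$ is adjacent to $g$, and of these vertices only $u$ is hidden from $g$.

\smallskip
(3) \emph{The vertex $u$ is a core vertex and $u\to c$ fails.} If $u$ is not a main vertex, choose a twin $c'$ of $c$, and put $S=\{c,c',u\}$ and $S'=\{u\}$. If $u$ is a main vertex, choose a twin $c'$ of $c$ and name the two twins $u',u''$ of $u$ so that $u''\notin\{c,c'\}$. This is possible also when $u$ is $c$ or a twin of $c$. Then put $S=\{c,c',u,u'\}$ and $S'=\{u,u''\}$.

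Legality does not depend on copy numbers, so $S$ and $S'$ are admissible. Moreover $S\cap S'=\{u\}$, and neither set contains a watch vertex other than possibly $u$. Let $g=e(S,1)$, $g'=e(S,4)$ and $z=e(S',4)$. Then $g$ and $g'$ are hidden from $c$ and $u$, and
\[\Hid(g)=S\cup W_1\cup\{e(S,2)\},\qquad \Hid(z)=S'\cup W_4\cup\{e(S',3)\}.\]
So $g$ and $z$ are adjacent, and these two sets meet exactly in $u$. Finally, let $r$ be a $W_j$-shadow with $j\in\{2,3\}$ and $u\notin W_j$. All vertices of $W_j$ are adjacent to $g$ and $g'$.
\end{proof}

\subsection{The computation behind the silence}

We first show that a track carrying a row of the computation survives its step to $\tT$ only if that row is good. The lemma assumes nothing about the earlier part of the track. This matters, because imagined players may start anywhere and need not move legally.

\begin{lemma}\label{lem:sound}
Suppose that a $t$-track $p$ ends with a legal walk of row vertices whose values spell $\bl\,v\,\tP\,\tT$, where $v\in Q^*$, and whose first tile is $[\bl,\beta]$ with $\beta\in Q$. If $p$ is alive, then $v$ is good.
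\end{lemma}

\begin{proof}
We use induction on $m=|v|$. Let $\ell$ be the level of the walk, and let $q$ be a $(t-1)$-track that fits $p$. By Fact~\ref{fact:graph}(5), the last $m+2$ entries of $q$ form a legal walk $q^*$ with the intermediate phases. Its last vertex $z$ is hidden from the final $\tT$-vertex of $p$ by clause (a) or by clause (b).

Suppose that (a) applies. Then $z$ has value $\tP$, and its phase and copy number are determined by $p$. The walk $q^*$ consists either of main vertices or of row vertices of level $\ell-1$. In both cases its first vertex has value $\beta$, by (b). The first alternative therefore requires $\beta\in I$, and the second requires $\beta\notin I$. So all tracks $q$ for which (a) applies end at the same vertex.

Since $p$ is alive, there must be an alive $q$ for which (b) applies. Then $q^*$ consists of row vertices of level $\ell+1$, and its last two tiles are $\tP\tT$ or $\tY\tZ$. For each entry of $q^*$, the left and right sets contain the values of $p$ at the preceding and the following time, respectively. The left sets of $\tP$ and $\tY$ lie in $Q$, so $m\ge1$. Writing $v=v_1\dots v_m$, we see that the first $m$ tiles of $q^*$ are
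\[[\bl,v_1],\ [v_1,v_2],\ \dots,\ [v_{m-1},v_m],\]
and their values spell $\bl\,\Delta(v)$.

If $q^*$ ends with $\tP\tT$, then $\Delta(v)$ is good by induction, and hence so is $v$. If it ends with $\tY\tZ$, then the tile before $\tY$ has value $\bl$. Thus $m=1$, and $v_1$ belongs to the left set $F$ of $\tY$. Again $v$ is good.
\end{proof}

Let $p$ be an orderly track whose values spell $\bl\,w\,\tP$, where $w=a_1\dots a_n$. It is a $(2n+2)$-track. A \emph{challenge} to $p$ is a $(2n+3)$-track that fits $p$ and ends at a $\tT$-vertex of phase $2n+3$.

\begin{lemma}\label{lem:challenge}
There is a challenge to $p$. Any challenge to $p$ is alive iff $\A$ accepts $w$.
\end{lemma}

\begin{proof}
By Fact~\ref{fact:graph}(5) and (H1), a challenge is a legal walk in which phases equal times modulo $8$. Its last vertex has level $1$ by (a), so all its entries are row vertices of level $1$. By (a) and (b), its tiles are
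\[[\bl,a_1],\ [a_1,a_2],\ \dots,\ [a_{n-1},a_n],\ \tP,\ \tT .\]
Conversely, these tiles give a challenge if all entries receive the copy number of the last entry of $p$. If a challenge is alive, then $\Delta(w)$ is good by Lemma~\ref{lem:sound}, so $w$ is accepted.

Now suppose that $w$ is accepted, so that $n\ge2$. Put $r_0=p$, and let $r_1$ be any challenge. For $2\le i\le n$ we define a $(2n+4-i)$-track $r_i$ of row vertices of level $i\bmod 3$. Phases equal times modulo $8$, and all entries have the copy number of the $\tP$-entry of $r_{i-1}$. The tiles are as follows.
\begin{itemize}
\item At time $0$, if $i$ is even, the tile is $[\bl,\bl]$.
\item At a time $\tau$ with $1\le\tau\le2n-i$, it is $[\alpha,\beta]$, where $\alpha$ and $\beta$ are the values of $r_{i-1}$ at times $\tau-1$ and $\tau+1$.
\item At times $2n+2-i$ and $2n+4-i$, the tiles are $\tP,\tT$ if $i<n$, and $\tY,\tZ$ if $i=n$.
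\end{itemize}
By induction, $r_i$ has value $\bl$ at all its times $\tau\le i$, and spells $\Delta^i(w)$ at times $i+2,\dots,2n-i$. So the pair tiles just named exist, and $r_i$ is a legal walk. It fits $r_{i-1}$ by (a) and (b). For $i=n$ this uses $\Delta^{n-1}(w)\in F$.

\smallskip
\emph{Claim.} For $0\le i\le n$, every initial part of $r_i$ that does not end at a $\tT$-vertex is alive, and remains so when its last entry is replaced by a twin.

\smallskip
For $i=0$ this follows from Lemma~\ref{lem:orderly}. We proceed by induction on $i$, and for fixed $i$ on the last time $\tau$ of the initial part. The case $\tau\le1$ is trivial. Otherwise, consider the part of $r_{i-1}$ up to time $\tau-1$, and the same part with its last entry replaced by a twin. Since $\tau-1\le 2n+3-i$, neither ends at a $\tT$-vertex, so both are alive. By Fact~\ref{fact:graph}(2), both fit the track under consideration. That track without its last entry is alive by the induction on $\tau$. This proves the claim.

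In particular, $r_n$ is alive. Suppose that $r_{i+1}$ is alive, where $1\le i<n$. The track $r_i$ fits $r_{i+1}$, which ends with value $\tT$ or $\tZ$. It also fits the part of $r_{i-1}$ up to time $2n+3-i$, which ends with value $\tP$. By the claim, this part and $r_i^-$ are alive. Hence $r_i$ is alive. Descending to $i=1$ completes the proof.
\end{proof}

\subsection{The theorem and its consequences}\label{sec:consequences}

\begin{theorem}\label{thm:duel}
Fix $k\ge1$. The set of pairs $(G,s)$ such that Cop has a winning strategy from $s$ in the duel on the finite directed graph $G$ is $\Sigma^0_1$-complete, and hence undecidable. For $k=1$ the same holds for undirected graphs.
\end{theorem}

\begin{proof}
The set is recursively enumerable, since one can search for a number of rounds within which Cop wins (Remark~\ref{rem:strategies}). We prove hardness.

\smallskip
(1) Let $k=1$. By Fact~\ref{fact:trellis}, it suffices to show that Cop has a winning strategy from $s$ on $G_\A$ iff $\A$ accepts some word.

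Suppose that $\A$ accepts $w$. Cop follows an orderly track $p$ spelling $\bl\,w\,\tP$, and then makes a legal step to a vertex of value $\tE$. By Lemma~\ref{lem:alive}, Robber can win before this step only with a $(t+1)$-track that fits the part of $p$ up to some time $t$ and is not alive. By Lemma~\ref{lem:orderly} and Fact~\ref{fact:graph}(3), such a track would be a challenge to $p$. But all challenges are alive, by Lemma~\ref{lem:challenge}. After her step to $\tE$ no history is quiet, by Fact~\ref{fact:graph}(4). So she wins every play.

Conversely, take a winning strategy. By Lemma~\ref{lem:punish}, each of its orderly initial parts is followed by a legal step. If it never reached the value $\tP$, all its initial parts would be orderly. Robber could then follow a shadow forever, and by Lemmas~\ref{lem:alive} and~\ref{lem:orderly} the game would never end. So the strategy begins with an orderly track $p$ spelling $\bl\,w\,\tP$. Let Robber follow a challenge $r$ to $p$. The tracks $p$ and $r^-$ are alive by Lemma~\ref{lem:orderly}, so he gets to make his last move. It does not win, so $r$ is alive. By Lemma~\ref{lem:challenge}, $\A$ accepts $w$.

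\smallskip
(2) Let $k\ge2$. Given an undirected graph $G$ played with sight $1$, we build a directed graph with layers $0,\dots,k$. Layers $0$ and $k$ are copies of $G$, with vertices $u^0$ and $u^k$. For every ordered pair $(u,v)$ of equal or adjacent vertices of $G$, add a separate path of length $k$ from $u^0$ to $v^k$, with one new vertex in each inner layer. Direct its arrows so that none leaves layer $0$ or layer $k$. Add a vertex to layer $1$ with arrows to all of layer $0$, and another vertex to layer $k-1$ with arrows to all of layer $k$. Finally, add all arrows, including loops, within each inner layer.

With sight $k$, a vertex of an outer layer sees its own layer and all inner layers. A route of length $k$ between the outer layers must follow one of the added paths. Hence the vertices hidden from $u^0$ are exactly the $v^k$ with $v$ hidden from $u$ in $G$, and symmetrically for $u^k$. In a quiet history, then, Cop's track lies in layer $0$ iff Robber's track lies in layer $k$. The histories of this kind are copies of the quiet histories of $G$, and no other quiet history shares a player's track with one of them. By induction on $t$, the correspondence respects $A_t$ and $L_t$. Since Cop cannot leave layer $0$, she can win from $s^0$ iff she can win from $s$ on $G$.
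\end{proof}

\begin{corollary}
In each of the cases of Theorem~\ref{thm:duel}:
\begin{enumerate}
\item[(1)] No computable function of the number of vertices bounds the number of rounds that Cop needs in the duels that she can win.
\item[(2)] No effective proof system is sound and complete for the statements ``Cop has no winning strategy from $s$ in the duel on $G$''.
\end{enumerate}
\end{corollary}

\begin{proof}
Either would make the complement of the set in Theorem~\ref{thm:duel} recursively enumerable.
\end{proof}

On a fixed graph, the update mechanism of $\ELCR$ is a finite automaton that reads the history. The next result shows that no enrichment of it with finitely many states can handle the duel.

\begin{corollary}
There is an undirected graph on which, with sight $1$, the histories at which Robber wins the duel do not form a regular language.
\end{corollary}

\begin{proof}
Trellis automata accept all linear context-free languages of words of length at least $2$ \cite{CGS,Okhotin}. Let $\A$ accept $\{a^nb^n\mid n\ge1\}$. For $w\in\{a,b\}^+$, let $h_w$ be the history on $G_\A$ formed by the orderly track spelling $\bl\,w\,\tP$ and its challenge, with all copy numbers $0$. A finite transducer computes $h_w$ from $w$. By Lemmas~\ref{lem:alive}, \ref{lem:orderly} and~\ref{lem:challenge}, Robber wins at $h_w$ iff $\A$ rejects $w$. Preimages of regular languages under finite transducers are regular, and the set of rejected words is not.
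\end{proof}

\begin{remark}
The undecidability comes from the inference in Example~\ref{ex:silence}. If both players ignored silence and used the update of $\ELCR$, the duel would be a finite-state game of imperfect information, and a subset construction would solve it \cite{Reif}.
\end{remark}

\section{Complexity of the hunt}\label{sec:hunt}

We treat the hunt together with the two goals of \cite{Clarke}. Cop \emph{sees} Robber when their positions are in sight, and \emph{captures} him when they coincide. When the goal is capture, play continues after a sighting, and her strategy may use everything that she has seen. An undirected graph is \emph{cop-win} if one cop can force capture under perfect information.

We use two published results on nondeterministic finite automata, each valid over a suitable fixed alphabet. First, it is $\PS$-complete to decide whether an automaton rejects some word \cite{MS}. Second, there are automata with $O(n)$ states whose shortest rejected word exists and has length at least $2^n$ \cite{EKSW}.

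Let $\N$ be an automaton with state set $V$ and no $\varepsilon$-moves. Add a new letter $\#$, with a transition from every final state to every initial state, and let $\Lambda$ be the enlarged alphabet. A word over $\Lambda$ is \emph{readable} if it labels some path, with arbitrary endpoints (cf.\ \cite{KRS}). If $\N$ rejects $w$, then $\#w\#$ is not readable. If $\N$ accepts all words of length at most $m$, then all words over $\Lambda$ of length at most $m$ are readable: split the word at the letters $\#$ and join accepting runs.

We now build an undirected graph $G_\N$ for sight $k$. Robber will store a state of $\N$, and Cop will choose letters by moving within a clique. We must make sure that she gains nothing by reversing her steps or by leaving the clique.

\medskip
\noindent\emph{The base.} Let $C=\Lambda\times\mathbb Z_3$, and write $(a,i)\leadsto(b,j)$ if $j=i+1$. The graph $B$ has the vertices $(e,q)$, where $e\subseteq C$ has one or two elements and $q\in V$. All pairs are adjacent, with one exception. If $c\leadsto c'\leadsto c''$, then $(\{c,c'\},q)$ and $(\{c',c''\},q')$ are adjacent iff there is a transition from $q$ to $q'$ on the letter of $c'$.

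\medskip
\noindent\emph{The layers.} Extend $B$ to a graph $B^+$ with layers $0,\dots,k$, where layer $0$ is $B$. For $j\ge1$, layer $j$ is a clique on vertices $c^j$, for $c\in C$, and $o^j$. The edges between layers are these: $o^j$ is adjacent to all of layer $j-1$; for $j\ge2$, $c^j$ is adjacent to $c^{j-1}$; and $c^1$ is adjacent to $(e,q)$ iff $c\notin e$.

\medskip
\noindent\emph{Room to dodge.} Put $d=2k+4$, and give $\Omega=\{0,\dots,d-1\}^{d+1}$ the maximum distance $\|\xi-\zeta\|$. For $j<k$, layer $j$ of $G_\N$ consists of the pairs $(h,\xi)$ with $h$ in layer $j$ of $B^+$ and $\xi\in\Omega$. Two pairs $(h,\xi)$ and $(h',\xi')$ are adjacent if $h,h'$ are equal or adjacent and $\|\xi-\xi'\|\le1$. Layer $k$ of $G_\N$ is a clique on $C\cup\{o_\zeta\mid\zeta\in\Omega\}$. A vertex $c\in C$ is adjacent to $(h,\xi)$ iff $c^k$ is adjacent to $h$. A vertex $o_\zeta$ is adjacent to $(h,\xi)$ iff $h$ is in layer $k-1$ and $\|\xi-\zeta\|\le2$. We call $\xi$ the \emph{coordinate} of $(h,\xi)$ and of $o_\xi$.

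\medskip
For fixed $k$ and $\Lambda$, the graph $G_\N$ has $O(|V|)$ vertices and is computable in polynomial time.

\begin{fact}\label{fact:sight}
\textup{(1)} For $c\in C$, the set $\Hid(c)$ consists of the vertices $((e,q),\xi)$ with $c\in e$.

\textup{(2)} A vertex outside $C$ with coordinate $\zeta$ is hidden from every vertex of layer $0$ whose coordinate $\xi$ satisfies $\|\xi-\zeta\|\ge k+2$.
\end{fact}

\begin{proof}
(1) Layer $k$ is a clique. A vertex $(h,\xi)$ of layer $j\ge1$ is reached from $c$ in $1+k-j$ steps, through $o_\xi$ and the vertices $(o^i,\xi)$. A path of length at most $k$ from $c$ to layer $0$ must descend at each step, so it runs through copies of $c^{k-1},\dots,c^1$. It can end at $((e,q),\xi)$ iff $c\notin e$.

(2) A path of length at most $k$ that ends in layer $0$ can meet layer $k$ only at its first vertex. Its first edge changes the coordinate by at most $2$, and each other edge by at most $1$.
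\end{proof}

\begin{lemma}\label{lem:evade}
Suppose that all words of length at most $m$ are readable. For every walk $u_0,\dots,u_{m+1}$ of Cop in $G_\N$, Robber has two walks $y_0,\dots,y_m$ that differ at every index and satisfy $y_i\in\Hid(u_i)\cap\Hid(u_{i+1})$ for all $i$.
\end{lemma}

\begin{proof}
If $u_i\in C$, put $c_i=u_i$ and choose $\zeta_i\in\Omega$ arbitrarily. Otherwise let $\zeta_i$ be the coordinate of $u_i$, and choose $c_i\in C$ arbitrarily. Put $e_i=\{c_i,c_{i+1}\}$.

We first choose states such that $(e_0,q_0),\dots,(e_m,q_m)$ is a walk in $B$. Call $i\in\{1,\dots,m\}$ \emph{forward} if $c_{i-1}\leadsto c_i\leadsto c_{i+1}$, and \emph{backward} if $c_{i+1}\leadsto c_i\leadsto c_{i-1}$. A forward index requires a transition from $q_{i-1}$ to $q_i$ on the letter of $c_i$. A backward index requires one from $q_i$ to $q_{i-1}$. Other indices require nothing. Since $\leadsto$ has no cycle of length $2$, a forward and a backward index are never consecutive. So each maximal interval of constrained indices asks for a path labelled by a single word of length at most $m$, and different intervals concern disjoint sets of the variables $q_i$. All these paths exist by assumption.

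Next we choose $\xi_0,\dots,\xi_m\in\Omega$, numbering the components from $0$ to $d$. For each $i\le m+1$, set component $i\bmod d$ of $\xi_{i-1}$ and $\xi_i$, where these exist, to whichever of $0$ and $d-1$ is farther from that component of $\zeta_i$. The difference is at least $k+2$. The same component is next prescribed in $\xi_{i+d-1}$, so there is time to change it by at most $1$ per step. Keep component $d$ constantly $0$ for the first walk and constantly $1$ for the second. By Fact~\ref{fact:sight}, $y_i=((e_i,q_i),\xi_i)$ is as required.
\end{proof}

\begin{lemma}\label{lem:catch}
The graph $G_\N$ is cop-win. If some word is not readable, then Cop, starting at $(\#,0)\in C$ with sight $k$, can see and then capture Robber.
\end{lemma}

\begin{proof}
Let $a_1\dots a_m$ be unreadable, and put $a_0=a_{m+1}=\#$. Cop visits $c_i=(a_i,i\bmod 3)$ for $i=0,\dots,m+1$. If Robber remained unseen, Fact~\ref{fact:sight}(1) would give his successive positions the form $((\{c_i,c_{i+1}\},q_i),\xi_i)$. Then $q_0,\dots,q_m$ would be a path labelled $a_1\dots a_m$. So she sees him while she is in $C$.

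We show that capture follows. He cannot be in layer $k$ unseen while she is in that layer, and if he is there at her turn, she captures him. Otherwise, let $\xi$ be his coordinate at the sighting. At her next turn she moves to $o_\xi$. After his reply he is in layer $k$, where she captures him, or his coordinate is within distance $2$ of $\xi$. In the latter case the following holds for $j=k$:
\begin{quote}
It is Cop's turn, Robber is in a layer at most $j$, and she is equal or adjacent to all vertices of layers $j$ and $j-1$ that have his coordinate $\xi'$.
\end{quote}
In this situation she sees him, by descending through the vertices $(o^i,\xi')$. If he is in layer $j$ or $j-1$, she captures him. Otherwise $j\ge2$, and she moves to $(o^{j-1},\xi')$. After his reply the displayed statement holds for $j-1$. So she eventually captures him. Under perfect information she can start in $C$ and use this procedure at once, whatever $\N$ is.
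\end{proof}

\begin{theorem}\label{thm:hunt}
Fix $k\ge1$. It is $\PS$-complete to decide whether Cop can win the hunt from a given vertex of a finite directed graph. The same holds when her goal is to see Robber or to capture him. All three problems remain $\PS$-complete on undirected cop-win graphs, and also if she may choose her starting vertex.

Among the hunts that she can win on graphs with at most $N$ vertices, directed or undirected, the largest number of rounds that she needs is $2^{\Theta(N)}$.
\end{theorem}

\begin{proof}
(1) \emph{Lower bounds.} If $\N$ rejects some word, Cop achieves all three goals on $G_\N$ by Lemma~\ref{lem:catch}. Suppose that $\N$ accepts all words of length at most $m$. Apply Lemma~\ref{lem:evade} to the walk that a strategy prescribes as long as she sees nothing. It shows that, from any starting vertex, she cannot force any of the three goals within $m$ rounds. If $\N$ accepts all words, she therefore has no winning strategy, by K\"onig's lemma. The two results quoted above now give $\PS$-hardness and the bound $2^{\Omega(N)}$.

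\smallskip
(2) \emph{Upper bounds for knowing and seeing.} Along a walk of Cop, keep the set $S$ of current positions of Robber in the quiet histories with her track. When she moves to $c$, replace $S$ by $S\cap\Hid(c)$. When he moves, replace $S$ by the set of its successors that lie in $\Hid(c)$. The walk wins the hunt iff $|S|\le1$ at some stage, and it forces a sighting iff $S$ becomes empty. We can guess the walk step by step in polynomial space, so Savitch's theorem applies. A shortest winning walk does not repeat a pair $(c,S)$ at the start of a round, so it takes at most $N2^N$ rounds.

\smallskip
(3) \emph{Upper bound for capture.} A \emph{contact} consists of two positions in sight of each other and the player to move. There are at most $2N^2$ contacts, and at each of them Cop knows the entire situation. Between one contact and the next, her strategy is a walk.

Given a set $U$ of contacts, consider this test: from a given contact, does some walk force a next contact, and force it to lie in $U$? The test can be carried out in polynomial space. Guess the walk and keep $S$ as in (2), check that every position discarded for being in sight gives a contact in $U$, and accept when $S$ is empty.

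Start with the set $U$ of captures, and add contacts that pass the test until none is left to add. Cop wins from every contact in the final set. Conversely, induction on the number of moves that she needs shows that every contact from which she wins is added. One more test, from the initial situation, decides the game.
\end{proof}

\section{Related approaches}\label{sec:related}

\subsection{Knowledge and imperfect information}

The hunt, the notion of sight and the update of candidate positions come from \cite{LGL}. Inference from announced ignorance is familiar from the muddy children \cite{FHMV} and from the puzzle of Conway and Paterson \cite{CP}. In those puzzles the facts stay fixed. In the duel, each move creates new uncertainty while each silence removes some.

The duel can be read as a knowledge-based program in the sense of \cite{FHMV}. Van der Meyden \cite{Meyden} showed that such programs, under perfect recall, need not have finite-state implementations. Undecidability is known for logics with iterated announcements \cite{MM}, for epistemic planning \cite{BA}, and for games in which a team of differently informed players must coordinate \cite{PR}. The closest proof technique is that of Berwanger and van den Bogaard \cite{BB}. They encode the rows of a tiling along a chain of indistinguishable plays of two cooperating players, and we use this general idea too. In those settings a reduction can design the formulas, the actions or the observations. Here they are all fixed by the rules, and only the graph and Cop's starting vertex can be chosen. In the undirected case the players may also wait, turn back, or step onto any vertex that they see. Fact~\ref{fact:graph} and Lemmas~\ref{lem:orderly} and~\ref{lem:punish} overcome this difficulty.

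\subsection{Pursuit on graphs}

Clarke et al.\ \cite{Clarke} introduced the numbers $c'_k(G)$ and $c_k(G)$ of cops with sight $k$ needed to see and to capture the robber. Ba\v{s}i\'c et al.\ \cite{Basic} added the number $\iota^1_k(G)$ needed to infer his position. Chiarelli et al.\ \cite{Chiarelli} study the patrol capture radius $\tilde\rho(G)$, which is the least $k$ with $c'_k(G)=1$. By Theorem~\ref{thm:hunt}, each of the conditions
\[c_k(G)=1,\qquad c'_k(G)=1,\qquad \iota^1_k(G)=1,\qquad \tilde\rho(G)\le k\]
is $\PS$-complete for every fixed $k\ge1$. The closest earlier hardness results that we know of let the number of cops grow with the input. They are $\mathsf{NP}$-hardness for zero visibility \cite{DDTY} and $\mathsf{EXPTIME}$-completeness for perfect information \cite{Kinnersley}. The subset construction in our upper bounds, and the link between blind play and space-bounded computation, go back to Reif \cite{Reif}.

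\section{Conclusion and future work}\label{sec:conclusion}

\noindent\emph{Summary.} For every positive sight and with no round limit, the game of \cite{LGL} is $\PS$-complete. If Robber too may win by knowing, the game becomes undecidable on directed graphs, and for sight $1$ on undirected graphs. A first-order winning condition for both players is thus enough to call for reasoning of unbounded order.

\medskip
\noindent\emph{Future work.} Our results do not cover sight $0$, or the duel on undirected graphs with sight at least $2$. The proof of Theorem~\ref{thm:duel} also uses that Cop's starting vertex is prescribed, that ties go to her, and that she must win every play. It would be interesting to vary these conventions, and to find classes of graphs, such as trees or planar graphs, on which the duel might be decidable.

\end{document}
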